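# Particle Approximations in a Random Absorbing Medium: A Double Logarithm Law

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $N$-particle approximations of a lazy random walk on $\mathbb Z^d$, $d\ge2$, killed by i.i.d. hard and soft obstacles. We assume that the sites without hard obstacles percolate, that the one-step survival probability is bounded below on them, and that the decay rate in a large box is regularly varying in the logarithm of its radius. For large $N$ and large times $n\le\exp(N^{1-\varepsilon})$, we prove that the particles explore a region of radius $L^{1+o(1)}$, where $L=\min(n,\log(nN))$, and that their estimate of the survival exponent is asymptotic to the decay rate in a box of radius $L$. For Bernoulli obstacles the true exponent is $c/(\log n)^{2/d}$ and the estimate is $c/(\log L)^{2/d}$, with the same constant. In this range of times the estimate is consistent if and only if $\log N\ge n^{1-o(1)}$.

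## INTRODUCTION

Let $X_n$ be a Markov chain which is killed at each step with probability $1-G(X_n)$, and let $T$ be its lifetime. The interacting particle method runs $N$ copies of the chain and replaces the killed copies by duplicates of the survivors. The product $Z_n^N$ of the successive survival rates is an unbiased estimate of the survival probability, and $-n^{-1}\log Z_n^N$ serves as an estimate of the Lyapunov exponent. Following Refs. [2,3], Del Moral and Doucet [1] designed four such algorithms for media with hard obstacles ($G=0$) and soft obstacles ($0<G<1$). They studied their convergence under a mixing condition.

That condition has since been much weakened. Del Moral, Gerber and Jasra [4] obtain time-uniform errors of order $N^{-1/2}$ on non-compact spaces under Lyapunov conditions. Time-uniform estimates with hard killing are given in Ref. [5], and Refs. [6,7] treat models with infinitely many quasi-stationary distributions. In all these works there is a quasi-stationary distribution for the particles to find.

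The classical model of an absorbing medium, a field of independent obstacles, behaves differently [8–12]. A walk conditioned to survive $n$ steps travels a distance $n^{1-o(1)}$ to an unusually large clearing, and it uses a different clearing when $n$ is much larger. Branching systems in such media, without control of the population size, are surveyed in Ref. [13]. An importance sampler for the survival probability averaged over the medium is given in Ref. [14]. We know of no earlier rigorous result on the long time behavior of the interacting particle method in a fixed realization of the medium.

This article determines what the method computes there. Consider a lazy random walk on $\mathbb Z^d$, $d\geq 2$, and suppose that each site is free of obstacles with probability $p\in(0,1)$. Suppose also that $G$ is bounded below off the hard obstacles, and that these do not enclose the origin. Given the medium, the classical asymptotics are

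$$-\log\mathbb P(T>n)\sim c_*\frac{n}{(\log n)^{2/d}} .$$

We prove that, for all four algorithms and $(\log n)^{1+\varepsilon}\le N\le e^n$,

$$-\log Z_n^N\sim c_*\frac{n}{(\log\log(nN))^{2/d}}$$

in probability, with the same constant $c_*$. Moreover, the largest distance ever reached by a particle is $(\log(nN))^{1+o(1)}$. The constant and the scale do not depend on the algorithm, and time and population enter the estimated exponent only through their product.

With polynomially many particles the unbiased estimate therefore overstates the exponent by a factor $(\log n/\log\log n)^{2/d}$. With $N=\exp(n^\varrho)$ particles, $0<\varrho<1$, the factor is $\varrho^{-2/d}$. Theorem 1 gives the result uniformly in time, for any i.i.d. medium satisfying Assumptions (P) and (L) below. It covers times up to $\exp(N^{1-\varepsilon})$, to be compared with the horizon $e^{cN}$ up to which Ref. [1] excludes extinction. We prove nothing about later times or about $d=1$.

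The heuristic is that crossing a distance $r$ through obstacles has probability about $e^{-cr}$, and that the algorithm makes $nN$ attempts. Cutoff arguments of this kind are familiar in physics [15], as is the slow aging of populations on rugged landscapes [16]. The difficulty is that the cloud of particles is itself a non-reversible walk in a random environment. It might drift through a long chain of almost equally good clearings, and no spectral gap is available to prevent this.

We use three estimates valid in an arbitrary medium. Repeated visits to good clearings lead to the colonization of one (Proposition 2). After that, the observed exponent cannot deteriorate appreciably as long as few good sites have been visited (Proposition 3). The particles then stay near the good sites already found (Proposition 4). In a random medium, we reveal the obstacles as the particles meet them and apply these estimates at finitely many scales.

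Pairs of Lyapunov functions like ours appear in the quasi-stationarity criteria of Champagnat and Villemonais [17], and sub-eigenfunctions are used to control particle systems in Refs. [18,4]. Here a pigeonhole argument, applied to the realized trajectory, replaces the gap assumed in those works.

## RANDOM HARD, SOFT AND REPULSIVE OBSTACLES

Let $d\ge2$. We write $|x|$ for the supremum norm, $D(x,r)=\{y:|y-x|\le r\}$ and $D_r=D(0,r)$. Paths are nearest neighbor paths. The chain starts at $0$ and has transitions $M(x,x)=1/2$ and $M(x,y)=1/(4d)$ for neighbors $x,y$. The variables $G(x)$ are i.i.d., and $S=\{G>0\}$.

**Assumption (P).** We have $G(0)\in\{0\}\cup[g,1]$ for some $g>0$, and $\mathbb P(0\in S)$ exceeds the critical probability of site percolation.

Let $\mathcal C$ be the infinite cluster of $S$, and let $\mathbb P_0=\mathbb P(\,\cdot\mid0\in\mathcal C)$. The case $S=\mathbb Z^d$ is allowed. Probabilities and expectations given the medium are denoted by $\mathbb P^G$ and $\mathbb E^G$.

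As in Ref. [1], a hard obstacle may either kill the particle or repel it. The corresponding kernels are

$$Q(x,y)=G(x)M(x,y)\qquad\text{and}\qquad Q(x,y)=1_S(x)M(x,y)G(y).$$

For $0\in S$, the mass $Q^n1(0)$ equals $\mathbb P^G(T\ge n)$ in the first case and $\mathbb P^G(T>n)/G(0)$ in the second. Everything below applies to both kernels. In both cases $Q$ increases with $G$, $Q1\le1$, and $Q(x,\cdot)=0$ for $x\notin S$. For $x\in S$ and any neighbor $y\in S$ of $x$,

$$Q1(x)\ge g/2,\qquad Q(x,S)\ge Q1(x)/2,\qquad Q(x,y)\ge\kappa:=g/(4d).\tag{1}$$

For a finite set $D$, let $Q_D$ be the restriction of $Q$ to $D\times D$. Let $\rho(D)$ be the largest eigenvalue of the symmetric matrix $P_D=(\sqrt{G(x)}M(x,y)\sqrt{G(y)})_{x,y\in D}$. The *decay rate* $\Lambda(D)=-\log\rho(D)$ decreases with $D$. We can write $Q_D=UU'$ and $P_D=U'U$, where $U,U'$ are contractions of $\ell^2(D)$. Hence $Q_D$ has spectral radius $\rho(D)$, and

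$$Q_D^k1\le|D|^{1/2}e^{-\Lambda(D)(k-1)},\qquad k\ge1.\tag{2}$$

**Assumption (L).** There is a positive function $\varphi$, regularly varying at infinity with index $-\beta$, $0<\beta\le1$, such that $\Lambda(D_R)/\varphi(\log R)\to1$ in probability as $R\to\infty$.

This holds for the whole class of media of Biskup and König [11]. Put $v=1-1/G\in[-\infty,0]$. Their class consists of the non-degenerate laws with $\operatorname{ess\,sup}v=0$ for which there are a non-decreasing function $\alpha_t$ and constants $C>0$, $\gamma\in[0,1)$ such that, locally uniformly in $y>0$,

$$t^{-1}\alpha_t^{d+2}\log\mathbb E\exp\big(ty\alpha_t^{-d}v(0)\big)\longrightarrow-Cy^\gamma .$$

Let $u$ solve $\partial_tu=(M-I+v)u$ with $u(0,\cdot)=1$. We recall their Propositions 1.1 and 1.4 and their Theorems 1.2 and 1.5. The function $\alpha$ is regularly varying with index $\nu=(1-\gamma)/(d+2-d\gamma)$. Under (P) there is $\chi\in(0,\infty)$ such that

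$$\log\mathbb E\,u(t,0)\sim-\chi t/\alpha_t^2,\qquad\log u(t,0)\sim-t\varphi(\log t)\quad\mathbb P_0\text{-a.s.}\tag{3}$$

Here $\varphi(y)=\tilde\chi/\alpha_{r(y)}^2$, where $r(y)$ solves $r/\alpha_r^2=y$, and

$$\beta=\frac{2\nu}{1-2\nu}\le\frac2d,\qquad\tilde\chi=(1-2\nu)\,\chi^{1/(1-2\nu)}\Big(\frac{2\nu}d\Big)^\beta .$$

**Proposition 1.** *A medium of this class which satisfies (P) also satisfies (L), with the above $\varphi$ and $\beta$.*

*Proof.* Let $\mathcal H=I-M-v$, and let $\mathsf e(D)$ be its lowest Dirichlet eigenvalue in $D\cap S$. For $f'$ supported in $D\cap S$ and $f=\sqrt G f'$, we have

$$\langle f',(I-P_D)f'\rangle=\langle f,\mathcal Hf\rangle,\qquad\|f\|^2\le\|f'\|^2\le\|f\|^2+\langle f,\mathcal Hf\rangle .$$

Thus $\mathsf e/(1+\mathsf e)\le1-\rho\le\mathsf e$, and it suffices to prove (L) for $\mathsf e$.

The walk generated by $M-I$ jumps at rate $1/2$, so $u(t,0)\le|D_t|^{1/2}e^{-t\mathsf e(D_t)}+e^{-ct}$. By (3), applied at any site of $\mathcal C$, we get $\mathsf e(D_R)\le(1+o(1))\varphi(\log R)$ almost surely.

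Conversely, $e^{-t\mathsf e(D)}\le\sum_{x\in D}u(t,x)$. With $t=z\,r(\log R)$, Markov's inequality and (3) give

$$\mathbb P\big(\mathsf e(D_R)\le x/\alpha^2_{r(\log R)}\big)\le R^{\,d+zx-\chi z^{1-2\nu}+o(1)} .$$

For $0<x<\tilde\chi$, the exponent is negative at $z=((1-2\nu)\chi/x)^{1/(2\nu)}$. ∎

**Example 1.** Suppose that (P) holds and $\mathbb P(G(0)=1)=p\in(0,1)$, with any mixture of hard and soft obstacles. Then $\gamma=0$ and $\alpha_t=t^{1/(d+2)}$. The variational problem of Ref. [11] is solved by a ball, and

$$\varphi(y)=c_*y^{-2/d},\qquad c_*=\frac{\mu_d}{4d}\Big(\frac{\omega_d\log(1/p)}d\Big)^{2/d}.$$

Here $\omega_d$ is the volume of the unit ball and $\mu_d$ is the first Dirichlet eigenvalue of $-\Delta$ in it.

**Example 2.** If $G(0)$ is uniform on $[g,1]$, then $\alpha_t=(t/\log t)^{1/(d+2)}$, and $\varphi(y)$ is asymptotic to a multiple of $(\log y/y)^{2/d}$.

## FEYNMAN-KAC OPERATORS AND THEIR ISLANDS

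We first fix the medium. For $\lambda>0$, define

$$h_\lambda=\sup\{f:\ 0\le f\le1,\ f\le e^\lambda Qf\},\qquad A_\lambda=\{h_\lambda=1\}.$$

Both increase with $\lambda$. The function $h_\lambda$ will replace the ground state, and $A_\lambda$ is the set of "islands" on which mass can decay at rate at most $\lambda$.

**Lemma 1.** *(a) We have $h_\lambda=1\wedge e^\lambda Qh_\lambda$. In particular $h_\lambda$ vanishes off $S$, and $h_\lambda(x)\ge\kappa^k$ if a path of $k$ steps in $S$ joins $x$ to $A_\lambda$.*

*(b) If $\lambda\le1/2$, every finite set $D$ disjoint from $A_\lambda$ has $\Lambda(D)>\lambda$, and the kernel $\widetilde Q_\lambda(x,y)=1_{\{x\notin A_\lambda\}}Q(x,y)$ satisfies*

$$\widetilde Q_\lambda^k1\le e\,(2k+1)^{d/2}e^{-\lambda k},\qquad k\ge0.\tag{4}$$

*(c) Let $\lambda,\delta>0$ with $\lambda+\delta\le1/2$, and let $B=B(\delta)=C_d\,\delta^{-1-d/2}$ for a suitable constant $C_d$. There is a function $\psi=\psi_{\lambda,\delta}$ with $1\le\psi\le B$ such that, for every probability measure $\eta$,*

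$$\eta(A_{\lambda+\delta})\le\frac\delta{16B}\quad\Longrightarrow\quad\eta(Q\psi)\le e^{-\lambda-\delta/4}\eta(\psi).\tag{5}$$

*Proof.* (a) Clearly $h_\lambda\le f:=1\wedge e^\lambda Qh_\lambda$. It follows that $f\le e^\lambda Qf$, and so $f=h_\lambda$. This gives $h_\lambda(x)\ge Q(x,y)h_\lambda(y)$, and we apply (1) along the path.

(b) If $\Lambda(D)\le\lambda$, a Perron eigenvector of $Q_D$ with maximum $1$ is one of the functions in the definition of $h_\lambda$. Hence $D$ meets $A_\lambda$. For $k\ge2$ and $x\notin A_\lambda$ we have $\widetilde Q_\lambda^k1(x)\le Q_D^{k-1}1(x)$ with $D=D(x,k)\setminus A_\lambda$, so (4) follows from (2). The other cases are trivial.

(c) Put $\psi=\sum_{k\ge0}e^{(\lambda+\delta/2)k}\widetilde Q_{\lambda+\delta}^k1$. The bounds on $\psi$ follow from (4). Since $\psi=1+e^{\lambda+\delta/2}\widetilde Q_{\lambda+\delta}\psi$, we have

$$Q\psi\le e^{-\lambda-\delta/2}\psi+B1_{A_{\lambda+\delta}} .$$

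Now (5) follows from $\eta(\psi)\ge1$ and $e^{-\delta/2}+e^\lambda\delta/16\le e^{-\delta/4}$. ∎

We return to the random medium and assume (P) and (L). Let $\ell$ be a large parameter. Throughout, $o(1)$ refers to $\ell\to\infty$ with all exponents fixed. For $b>0$ put

$$\lambda_b=(d/b)^\beta\varphi(\log\ell),\qquad h^b=h_{\lambda_b},\qquad A^b=A_{\lambda_b}.$$

These decrease with $b$. For $b<b'$, the difference $\lambda_b-\lambda_{b'}$ is a constant multiple of $\varphi(\log\ell)=(\log\ell)^{-\beta+o(1)}$. By (L),

$$\Lambda(D_{\ell^{b/d}})/\lambda_b\to1\quad\text{in probability}.\tag{6}$$

Let $s=\lceil(\log\ell)^{3/4}\rceil$ and $q=\lceil(\log\ell)^2\rceil$. Consider a cube $W$ of side $s$ and a site $y\in W$. We call $W$ *$b$-marked from $y$* if there is a site $z\in W$ with the following two properties:

- some function $f:W\to[0,1]$ satisfies $f\le e^{\lambda_b}Q_Wf$ and $f(z)=1$;
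- a path in $W\cap S$ with fewer than $ds$ steps joins $y$ to $z$.

This event depends only on the medium in $W$, and it implies $z\in A^b$. The next lemma says that $A^b$ has density $\ell^{-b+o(1)}$ and can be detected locally.

**Lemma 2.** *(a) The event $E_x^b=\{Q^q1(x)\ge e^{-\lambda_bq}\}$ depends only on the medium in $D(x,q)$. It contains $\{x\in A^b\}$ and has probability at most $\ell^{-b+o(1)}$.*

*(b) Uniformly in $y\in W$, the cube $W$ is $b$-marked from $y$ with probability at least $\ell^{-b-o(1)}$.*

*Proof.* (a) The inclusion follows from $h^b\le e^{\lambda_bq}Q^q1$. Fix $0<b'<b''<b$. On $E_x^b$, inequality (2) gives $\Lambda(D(x,q))\le(1+o(1))\lambda_b\le\lambda_{b''}$. The cube $D_{\ell^{b'/d}}$ contains $k=\ell^{b'-o(1)}$ disjoint translates of $D_q$. By (6), its decay rate exceeds $\lambda_{b''}$ with probability tending to one. Thus $(1-\mathbb P(E_0^b))^k\ge1/2$, and $\mathbb P(E_0^b)\le1/k$. Let $b'\uparrow b$.

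(b) We use the standard localization of eigenvalues. Let $\zeta$ be proportional to $\prod_i\sin(\pi x_i/(s+1))$ on $\{1,\dots,s\}^d$, zero elsewhere, and of unit $\ell^2$ norm. For neighbors $x,x'$ we have $\sum_z\zeta(x-z)\zeta(x'-z)=\cos(\pi/(s+1))$. If $f\ge0$ is a unit principal eigenvector of $P_D$ and $f_z=f\,\zeta(\cdot-z)$, then

$$\sum_z\|f_z\|^2=1,\qquad\sum_z\langle f_z,P_Df_z\rangle\ge\cos\Big(\frac\pi{s+1}\Big)\rho(D).$$

So some cube of side $s$ meeting $D$ has decay rate at most $\Lambda(D)+Cs^{-2}$.

Take $D=D_{\ell^{b'/d}}$ with $b'>b$. Since $s^{-2}=o(\varphi(\log\ell))$, (6) and a union bound give $\mathbb P(\Lambda(W)\le\lambda_b)\ge\ell^{-b'-o(1)}$. By the Perron–Frobenius theorem, some deterministic $z\in W$ has the first property with at least $s^{-d}$ times this probability. A fixed shortest path from $y$ to $z$ lies in $S$ with probability at least $\mathbb P(0\in S)^{ds}=\ell^{-o(1)}$. Both events increase with $G$, so Harris' inequality applies. Let $b'\downarrow b$. ∎

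## PARTICLE INTERPRETATIONS

The particles $\xi_t^1,\dots,\xi_t^N$ all start at $0$, and $\eta_t=N^{-1}\sum_i\delta_{\xi_t^i}$ is their empirical measure. We require two properties of the transitions.

- Given the medium and the past, the $\xi_{t+1}^i$ are independent, and the average of their laws is $\Phi(\eta_t)=\eta_tQ/\eta_t(Q1)$.
- These laws depend on $G$ only through its values at the occupied sites and at the neighbors of the occupied sites of $S$.

If no particle is in $S$, the system is extinct and $\eta_t=0$ at all later times. The four algorithms of Ref. [1] have these properties: they combine either kernel with multinomial or with acceptance-rejection selection. We set

$$Z_t=Z_t^N=\prod_{k<t}\eta_k(Q1),\qquad\gamma_t=Z_t\eta_t .$$

Writing $\mathbb E_t$ for expectation given the medium and the particles up to time $t$, we have $\mathbb E_t\gamma_{t+1}(f)=\gamma_t(Qf)$.

Let $V_t$ be the set of sites of $S$ occupied at some time up to $t$, and let $R_t=\max_{x\in V_t}|x|$. When $0\in S$, the set $V_t$ is connected, and every particle at time $t+1$ is on $V_t$ or next to it.

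**Theorem 1.** *Assume (P) and (L), and let $\varepsilon\in(0,1)$. There are constants $c,C>0$, independent of the choice of particle model, with the following property. For all $N,n_0\ge3$, with $\mathbb P_0$-probability at least $1-C(n_0\wedge\log N)^{-c}$, the bounds*

$$\left|\frac{-\log Z_n^N}{n\,\varphi(\log L)}-1\right|\le\varepsilon,\qquad L^{1-\varepsilon}\le R_n\le L^{1+\varepsilon},\qquad\text{where }L=n\wedge\log(nN),$$

*hold simultaneously for all $n_0\le n\le\exp(N^{1-\varepsilon})$.*

Before the proof, we compare the particles with the conditioned walk.

**Corollary 1.** *Assume (P) and (L). Let $n\to\infty$, with $N=N(n)\ge(\log n)^{1+\varepsilon}$ for some $\varepsilon\in(0,1)$. The following limits hold in $\mathbb P_0$-probability.*

*(a) If $\log\log(nN)/\log n\to\varrho\in[0,\infty]$, then*

$$\frac{\log Z_n^N}{\log\mathbb P^G(T>n)}\longrightarrow(\varrho\wedge1)^{-\beta},$$

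*the limit being infinite when $\varrho=0$. The ratio tends to $1$ if and only if $\log N\ge n^{1-o(1)}$.*

*(b) If $\log N\le n^{1-\varepsilon}$, then with probability tending to one no particle leaves $D=D_{n^{1-\varepsilon/2}}$ by time $n$, whereas $\mathbb P^G(X_0,\dots,X_n\in D\mid T>n)\to0$. Thus the ancestral lines and the conditioned path have asymptotically singular laws.*

*Proof.* For fixed $n$, the law of large numbers gives $Z_n^N\to Q^n1(0)$ as $N\to\infty$. Theorem 1 therefore contains the classical relation $-\log\mathbb P^G(T>n)\sim n\varphi(\log n)$. Part (a) follows from regular variation, using subsequences for the last assertion. In (b), the particles are confined by Theorem 1. By (2) and (L),

$$\log\mathbb P^G(T>n,\ X_0,\dots,X_n\in D)\le-\big((1-\varepsilon/2)^{-\beta}+o(1)\big)\,n\varphi(\log n),$$

which proves the remaining claim. ∎

### Particles in an Arbitrary Medium

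In this subsection $G$ is fixed and $0\in S$. For $0\le f\le1$, put $X=N\eta_{t+1}(f)$ and $\mu=N\Phi(\eta_t)(f)$. Conditional independence gives the Chernoff bounds

$$\mathbb E_te^{zX}\le e^{\mu(e^z-1)}\quad(z\in\mathbb R),\qquad\mathbb P_t(|X-\mu|>u\mu)\le2e^{-u^2\mu/3}\quad(0<u\le1).\tag{7}$$

The factor $2$ can be dropped for a one-sided deviation.

The first estimate limits the number of visits that the particles can pay to the islands before they colonize some of them.

**Proposition 2.** *Let $\lambda,\delta,B$ be as in Lemma 1(c), let $m,n\ge1$, and suppose that $N\ge16Bm/\delta$ and $N\ge768B\delta^{-2}\log n$. Put $\sigma=\inf\{t:N\eta_t(h_{\lambda+\delta})\ge m\}$. Then*

$$\mathbb E^G\sum_{t<\sigma\wedge n}\big(1\wedge N\eta_t(h_\lambda)\big)\le2^{12}B\delta^{-2}\log(2m).$$

*Proof.* Let $u=\delta/16$ and $\psi=\psi_{\lambda,\delta}$. Put $Y_t=N\eta_t(h_\lambda)/\eta_t(\psi)$, with $Y_t=0$ once the system is extinct.

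Consider a time $t<\sigma$ at which the system is alive. Then $Y_t<m$ and $\eta_t(A_{\lambda+\delta})<m/N$, so (5) applies to $\eta_t$. Put

$$w=(1+u)\Phi(\eta_t)(\psi),\qquad Y'=N\eta_{t+1}(h_\lambda)/w .$$

By (7) for the function $\psi/B$, we have $Y_{t+1}\ge Y'$ except with conditional probability $e^{-u^2N/(3B)}\le1/n$. By (5) and $Qh_\lambda\ge e^{-\lambda}h_\lambda$,

$$\mathbb E_tY'\ge\frac{e^{\delta/4}}{1+u}Y_t\ge(1+2u)Y_t .$$

Since $w\ge1$, we may apply (7) to $h_\lambda/w$. For $0\le z\le u$ this gives

$$\mathbb E_te^{-zY'}\le\exp\big(-(1-e^{-z})(1+2u)Y_t\big)\le e^{-z(1+u)Y_t}.$$

Introduce the increasing function

$$F(y)=\int_{u/(2m)}^u(1-e^{-zy})\frac{dz}z\in[0,\log(2m)].$$

The preceding inequality and a change of variables yield

$$\mathbb E_tF(Y')-F(Y_t)\ge\int_{uY_t/(2m)}^{uY_t}e^{-x}\,\frac{1-e^{-ux}}x\,dx .$$

Since $Y_t<m$, the range of integration contains $[x_*/2,x_*]$, where $x_*=u(1\wedge Y_t)$. On this interval the integrand is at least $u/4$. Using $\psi\le B$, we obtain

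$$\mathbb E_tF(Y_{t+1})-F(Y_t)\ge\frac{u^2}{8B}\big(1\wedge N\eta_t(h_\lambda)\big)-\frac{\log(2m)}n .$$

This is also true after extinction. Sum over $t<\sigma\wedge n$ and use the bound on $F$. ∎

The next estimate takes the place of a spectral gap. Its hypothesis concerns only the sites that have actually been visited.

**Proposition 3.** *Let $\lambda,\delta>0$ and let $K\ge0$ be an integer with $\lambda'=\lambda+(K+1)\delta\le1/2$. Let $B=B(\delta)$, $m\ge B$ and $N\ge64Bm/\delta$. Outside an event of probability at most*

$$4n(K+1)\exp\big(-\delta^2m/(1536B)\big),$$

*the following holds for all $t_0\le t_1\le n$. If $N\eta_{t_0}(h_\lambda)\ge m$ and $|V_{t_1}\cap A_{\lambda'}|\le K$, then*

$$Z_{t'}\ge Z_t\,e^{-\lambda'(t'-t)}\max\big(\eta_t(h_\lambda),1/N\big)>0,\qquad t_0\le t\le t'\le t_1 .$$

*Proof.* Let $u=\delta/16$ and $\lambda(j)=\lambda+j\delta$. Consider the $2(K+1)$ functions $h_{\lambda(j)}$ and $\psi_{\lambda(j),\delta}/B$, $0\le j\le K$. By (7), outside an event of the stated probability, each such function $f$ and each $t<n$ satisfy

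$$N\Phi(\eta_t)(f)\ge\frac m{2B}\quad\Longrightarrow\quad|\eta_{t+1}(f)-\Phi(\eta_t)(f)|\le u\,\Phi(\eta_t)(f).\tag{8}$$

The rest of the argument is deterministic.

The $K+1$ sets $A_{\lambda(j+1)}\setminus A_{\lambda(j)}$ are disjoint subsets of $A_{\lambda'}$, so one of them misses $V_{t_1}$. Fix this $j$, and write $h=h_{\lambda(j)}$ and $\psi=\psi_{\lambda(j),\delta}$. Then

$$\eta_t(A_{\lambda(j+1)})\le\eta_t(h),\qquad t\le t_1.\tag{9}$$

We show by induction that $Y_t=N\eta_t(h)/\eta_t(\psi)\ge m/B$ on $[t_0,t_1]$. This is true at $t_0$. Suppose it is true at some $t<t_1$. The system is then alive, and $\Phi(\eta_t)(h)\ge\eta_t(h)/2\ge m/(2BN)$. Hence (8) applies to $h$. It also applies to $\psi/B$, since $\psi\ge1$ and $N\ge m$.

If $\eta_t(h)\le\delta/(16B)$, then (5), (8) and (9) give

$$Y_{t+1}\ge\frac{1-u}{1+u}\,e^{\delta/4}Y_t\ge Y_t .$$

Otherwise $\eta_{t+1}(h)\ge\eta_t(h)/4$, and $Y_{t+1}\ge\delta N/(64B^2)\ge m/B$. This completes the induction.

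For $t_0\le t<t_1$, (8) now gives $\gamma_{t+1}(h)\ge(1-u)\gamma_t(Qh)\ge e^{-\lambda'}\gamma_t(h)$. We conclude by using $Z_{t'}\ge\gamma_{t'}(h)$, $h\ge h_\lambda$ and $N\eta_t(h)\ge m/B\ge1$. ∎

The last estimate shows that a population which decays slowly cannot stray far from the islands it has visited.

**Proposition 4.** *Let $0<\lambda<\lambda'\le1/2$ and let $H,n\ge1$ be integers. Outside an event of probability at most*

$$e\,N^2n(2n+1)^d(2H+1)^{d/2}e^{-(\lambda'-\lambda)H},$$

*the following holds for all $t\in[H,n]$. If $Z_t\ge Z_{t-H}e^{-\lambda H}/N$, then every site occupied at time $t$ is within distance $H$ of $V_t\cap A_{\lambda'}$.*

*Proof.* Fix $t$ and $y\in D_n$, and write $\widetilde Q=\widetilde Q_{\lambda'}$. For $t-H\le k\le t$, let $I_k$ be the indicator that no particle is in $A_{\lambda'}\cap D(y,H)$ at the times $t-H,\dots,k-1$.

For $k<t$, the function $Q\widetilde Q^{t-k-1}1_y$ vanishes outside $D(y,H)$. Hence $\gamma_k(Q\widetilde Q^{t-k-1}1_y)=\gamma_k(\widetilde Q^{t-k}1_y)$ when $I_{k+1}=1$. It follows that $I_k\gamma_k(\widetilde Q^{t-k}1_y)$ is a non-negative supermartingale. By (4), its initial value is at most $e(2H+1)^{d/2}e^{-\lambda'H}Z_{t-H}$.

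If the assertion fails at $(t,y)$, its final value is at least $Z_t/N\ge Z_{t-H}e^{-\lambda H}/N^2>0$. Apply Markov's inequality conditionally on the past at time $t-H$, and sum over $t$ and $y$. ∎

### Exploration of a Random Medium

We now assume (P) and (L), and work under $\mathbb P'=\mathbb P(\,\cdot\mid0\in S)$. Partition $\mathbb Z^d$ into cubes of side $s$, called blocks. Let $\mathcal B_t$ be the set of blocks that contain a site of $V_t$ or a neighbor of such a site. Let $\mathcal B_{-1}$ consist of the block of the origin.

The particles at time $t$ lie in blocks of $\mathcal B_{t-1}$. Each new block, that is, each block of $\mathcal B_t\setminus\mathcal B_{t-1}$, therefore shares a face with a block of $\mathcal B_{t-1}$. It also contains a neighbor of a site of $S$ occupied at time $t$. We choose one such neighbor by a fixed rule and call it the entrance of the block.

Let $\mathcal G_t$ be generated by the particles up to time $t$ and by the medium in the blocks of $\mathcal B_{t-1}$. Then $V_t$, $\mathcal B_t$ and the entrances are $\mathcal G_t$-measurable. The transition from $t$ to $t+1$ uses the medium only in $\mathcal B_t$. By induction we obtain the following fact:

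$$\text{given }\mathcal G_t,\text{ the medium outside }\mathcal B_{t-1}\text{ is i.i.d. with its original law.}\tag{10}$$

Put $t_b=\inf\{t\ge0:|\mathcal B_t|\ge\ell^b\}$. For $t\le t_b$ we have $|\mathcal B_t|\le(2d+1)\ell^b$. We say that an event holds *with high probability* if its complement has $\mathbb P'$-probability at most $\ell^{-c}$ for large $\ell$, where $c>0$ and the threshold for $\ell$ do not depend on the particle system.

**Lemma 3.** *Fix $b,b'>0$ and $0<a<1/2$, and let $a'=a/(d+2)$. The following hold with high probability.*

*(a) The particles visit at most $\ell^{b'-b+a}$ sites of $A^b$ up to time $t_{b'}$.*

*(b) If $t_{b+a}<\infty$, there are at least $\ell^{a'}/8$ times $t\le t_{b+a}$ at which $N\eta_t(h^b)\ge\kappa^{ds}$.*

*(c) For $b=d-(d+1)a$, every site of $\mathcal C\cap D_{\ell^2}$ is joined to $A^b$ by a path in $S$ of at most $2\ell^{1-a}$ steps.*

*Proof.* (a) Say that $x$ is probed at the first time $t\ge-1$ at which $D(x,q)$ meets a block of $\mathcal B_t$. Every visited site has been probed, and at most $(2d+1)\ell^{b'}(s+2q)^d$ sites are probed up to time $t_{b'}$.

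For $t\ge0$, the event that $x$ is probed at time $t$ and $t\le t_{b'}$ belongs to $\mathcal G_t$. On this event $D(x,q)$ lies outside $\mathcal B_{t-1}$, so by (10) the conditional probability of $E_x^b$ is $\mathbb P(E_0^b)$. For the sites probed at time $-1$ we use $\mathbb P'(E_x^b)\le\mathbb P(E_0^b)/\mathbb P(0\in S)$. By Lemma 2(a), the expected number of visited sites of $A^b$ is at most $\ell^{b'-b+o(1)}$. Apply Markov's inequality.

(b) Let $\varpi=\ell^{-b-a'/2}$, let $J_t$ be the number of new blocks at time $t$, and put $\Sigma_t=\sum_{k=0}^t(1\wedge\varpi J_k)$. We first show that $\Sigma_{t_{b+a}}\ge\ell^{a'}$ when $t_{b+a}$ is finite.

Suppose that $\Sigma_t<\ell^{a'}$. Call $k\le t$ a burst if $\varpi J_k\ge1$. There are fewer than $\ell^{a'}$ bursts, and fewer than $\ell^{a'}/\varpi$ blocks are added at the other times. Every new block touches a strictly older one. So each block of $\mathcal B_t$ is at most $\ell^{a'}$ blocks away from the initial block or from a block added outside the bursts. For large $\ell$ this gives

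$$|\mathcal B_t|\le(1+\ell^{a'}/\varpi)(2\ell^{a'}+1)^d<\ell^{b+a},$$

which proves the claim.

Let $I_t$ be the indicator that some new block at time $t$ is $b$-marked from its entrance. It is $\mathcal G_{t+1}$-measurable. By (10) and Lemma 2(b),

$$\mathbb P'(I_t=1\mid\mathcal G_t)\ge1-(1-\varpi)^{J_t}\ge\tfrac12(1\wedge\varpi J_t).$$

Thus $\exp(\Sigma_t/4-\sum_{k\le t}I_k)$ is a supermartingale with mean at most one. Except with probability $\exp(-\ell^{a'}/8)$, it stays below $\exp(\ell^{a'}/8)$, and then $\sum_{k\le t_{b+a}}I_k\ge\ell^{a'}/8$. When $I_t=1$, a particle is joined to $A^b$ by at most $ds$ steps in $S$. Lemma 1(a) completes the proof of (b).

(c) We use the volume growth of supercritical clusters, due to Barlow [19] and proved for site percolation in Ref. [20, Theorem 1.13]. There is $c_1>0$ with the following property: the probability that $x\in\mathcal C$ and that the ball of radius $r$ around $x$ in the graph $S$ has fewer than $c_1r^d$ sites decays faster than any power of $r$.

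Fix $x$ and take $r=\lfloor\ell^{1-a}\rfloor$. Run the above exploration from $x$, with $V_t$ replaced by the ball of radius $t$ in $S$. Property (10) remains true. If the ball of radius $r$ has at least $c_1r^d$ sites, then at least $k=\lfloor c_1(r/s)^d\rfloor-1=\ell^{b+a-o(1)}$ new blocks are found by time $r$.

Examine the new blocks one at a time. Each is $b$-marked from its entrance with conditional probability at least $\ell^{-b-a/2}$. The probability that the first $k$ exist and none is marked is therefore at most $\exp(-\ell^{a/3})$. A marked block gives a path of at most $r+ds$ steps. A union bound over $x\in D_{\ell^2}$ proves (c). ∎

### Proof of Theorem 1

Fix $a>0$ so small that $(1+13d(d+5))a<\varepsilon$, and that $|(d/b)^\beta-1|\le\varepsilon/2$ whenever $|b-d|\le(8d+2)a$.

It is enough to prove that, for $N\ge\ell^{1+\varepsilon}$, the bounds of the theorem hold with high probability on $\{0\in\mathcal C\}$ for all $n$ with $\ell/2<L\le\ell$. Indeed, let $n_0\le n\le\exp(N^{1-\varepsilon})$, and let $\ell$ be the power of $2$ with $\ell/2<L\le\ell$. Then $\ell\ge n_0\wedge\log N$, and $N\ge\ell^{1+\varepsilon}$ once $\ell$ is large. The error probabilities can then be summed over the powers of $2$.

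The times $n$ under consideration satisfy

$$n>\ell/2,\qquad nN>e^{\ell/2},\qquad n\le n_\ell:=\max(\ell,\lfloor e^\ell/N\rfloor)\le e^\ell.\tag{11}$$

We set

$$K=\lfloor\ell^{12da}\rfloor,\qquad\delta=\ell^{-13da},\qquad m=\ell^{1+a}B(\delta)\delta^{-2},\qquad\sigma_b=\inf\{t:N\eta_t(h^{b-a})\ge m\}.$$

The choice of $a$ ensures that $N\ge64B(\delta)m/\delta$ for large $\ell$. We shall use finitely many values $b\ge4a$, and two facts for each of them.

First, apply Proposition 2 at level $\lambda_b$, with the margin $\lambda_{b-a}-\lambda_b=\ell^{-o(1)}$ in place of $\delta$. It gives

$$\mathbb E^G\sum_{t<\sigma_b,\ t\le n_\ell}\big(1\wedge N\eta_t(h^b)\big)\le\ell^{o(1)},\tag{12}$$

uniformly in the medium.

Second, $\lambda_{b-a}+(K+1)\delta\le\lambda_{b-2a}$ for large $\ell$. By Proposition 3, the following holds except with probability $e^{-\ell}$. Whenever $\sigma_b\le t\le t'\le n_\ell$ and $|V_{t'}\cap A^{b-2a}|\le K$,

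$$Z_{t'}\ge Z_t\,e^{-\lambda_{b-2a}(t'-t)}\max\big(\eta_t(h^b),1/N\big).\tag{13}$$

**Step 1. With high probability, all particles stay in $D_{\ell^{1+8a}}$ up to time $n_\ell$.**

This is obvious if $n_\ell=\ell$, so assume that $n_\ell N\le e^\ell$. Put $H=\lceil\ell^{1+a}\rceil$ and $\tau_b=t_b\wedge n_\ell$. We claim that, for each fixed $b\ge4a$, with high probability

$$R_{\tau_{b+2a}}\le R_{\tau_{b+a}}+H+\ell^{6a}(2H+1).\tag{14}$$

There is nothing to prove if $t_{b+a}>n_\ell$. Suppose that $t_{b+a}\le n_\ell$. If $\sigma_b>t_{b+a}$, then Lemma 3(b) makes the sum in (12) at least $\kappa^{ds}\ell^{a'}/8=\ell^{a'-o(1)}$. By Markov's inequality, we may therefore assume that $\sigma_b\le t_{b+a}$.

By Lemma 3(a), at most $\ell^{6a}\le K$ sites of $A^{b-3a}$ are visited up to time $t_{b+2a}$. Since $A^{b-2a}\subset A^{b-3a}$, inequality (13) holds throughout $[t_{b+a},\tau_{b+2a}]$.

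Now apply Proposition 4 with $\lambda=\lambda_{b-2a}$ and $\lambda'=\lambda_{b-3a}$. Its exceptional probability is at most $\exp(C\ell-\ell^{1+a-o(1)})$. Thus every site occupied during $[t_{b+a}+H,\tau_{b+2a}]$ is within distance $H$ of one of those $\ell^{6a}$ sites. The norms of these occupied sites take at most $\ell^{6a}(2H+1)$ values. Sites of $S$ visited earlier have norm at most $R_{t_{b+a}}+H$. Since $V_t$ is connected, the norms of its sites take all integer values from $0$ to $R_t$. This proves (14).

Connectedness also gives $R_{\tau_{5a}}\le(2d+1)\ell^{5a}s^d\le\ell$. Fix a multiple $\bar b$ of $a$ with $\bar b>d(1+8a)$. Applying (14) for $b=4a,5a,\dots,\bar b-2a$, we find that $R_{\tau_{\bar b}}+1\le\ell^{1+8a}$ for large $\ell$. In particular $|\mathcal B_{\tau_{\bar b}}|\le(2\ell^{1+8a}+1)^d<\ell^{\bar b}$. Hence $t_{\bar b}>n_\ell$ and $\tau_{\bar b}=n_\ell$, which proves Step 1.

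**Step 2. Fix $y>0$. With high probability, for every $n>\ell/2$ such that the particles stay in $D=D_{\ell^y}$ up to time $n$,**

$$Z_n<\exp(-n\lambda_{dy+2a}).\tag{15}$$

By Lemma 2(a), with high probability $D$ misses $A^{dy+a}$. Lemma 1(b) then gives $\Lambda(D)>\lambda_{dy+a}$. Fix such a medium, and let $I_t$ be the indicator that all particles are in $D$ at the times before $t$. The process $I_t\gamma_t(Q_D^{n-t}1_D)$, $0\le t\le n$, is a supermartingale. By (2),

$$\mathbb E^G\big[Z_n;\ \text{the particles stay in }D\text{ up to time }n\big]\le|D|^{1/2}e^{-(n-1)\lambda_{dy+a}} .$$

Since $\lambda_{dy+a}-\lambda_{dy+2a}=\ell^{-o(1)}$, Markov's inequality and a sum over $n>\ell/2$ prove (15).

**Step 3. Let $b=d-(d+1)a$. With high probability on $\{0\in\mathcal C\}$, every $n$ satisfying (11) has**

$$Z_n\ge\exp(-n\lambda_{b-3a}).\tag{16}$$

By (1), $\Phi(\eta)(S)\ge1/2$ whenever $\Phi(\eta)$ is defined. By (7), except with probability $n_\ell e^{-N/24}$, we have $\eta_t(S)\ge1/4$ for all $t\le n_\ell$. It follows that $\eta_t(Q1)\ge g/8$ at these times.

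By Step 1, $V_{n_\ell}\subset\mathcal C\cap D_{\ell^2}$. Lemmas 3(c) and 1(a) therefore give

$$\eta_t(h^b)\ge\theta:=\tfrac14\kappa^{2\ell^{1-a}},\qquad t\le n_\ell .$$

With high probability the sum in (12) is at most $\ell^a$. Together with (11), this yields

$$\sigma_b\wedge(n_\ell+1)\le\ell^a\Big(1+\frac1{N\theta}\Big)\le n\big(2\ell^{a-1}+\ell^a\theta^{-1}e^{-\ell/2}\big)\le n\ell^{-1/2}.$$

In particular $\sigma_b\le n\ell^{-1/2}$.

By Lemma 2(a) and Markov's inequality, with high probability $D_{\ell^{1+8a}}$ contains at most $\ell^{(9d+4)a}\le K$ sites of $A^{b-2a}$. So (13) applies with $t=\sigma_b$ and $t'=n$, and

$$Z_n\ge(g/8)^{\sigma_b}\,\theta\,e^{-n\lambda_{b-2a}} .$$

The logarithm of the product of the first two factors is at least $-Cn\ell^{-a}$. This is negligible compared with $n(\lambda_{b-3a}-\lambda_{b-2a})$, and (16) follows.

**Conclusion.** Steps 1 and 3, and Step 2 with $y=1+8a$, give

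$$\lambda_{d+(8d+2)a}\le-\frac1n\log Z_n\le\lambda_{d-(d+4)a}.$$

Since $\varphi(\log\ell)/\varphi(\log L)\to1$ uniformly for $\ell/2<L\le\ell$, the choice of $a$ proves the first bound of the theorem. Step 1 gives $R_n\le\ell^{1+8a}\le L^{1+\varepsilon}$.

Finally, take $y=1-\varepsilon/2$ in Step 2. Then $dy+2a\le d-(d+4)a$, so (15) is incompatible with (16). Some particle has therefore left $D_{\ell^y}$ by time $n$, and $R_n\ge\ell^{1-\varepsilon/2}-1\ge L^{1-\varepsilon}$. This completes the proof of Theorem 1. ∎
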